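# On the Fluctuations of the Generalisation Error of Kernel PCA

Claude

*Autonomous unpublished manuscript*

***Abstract*— The training error of kernel PCA on $m$ points is a sum of eigenvalues of the Gram matrix, and it lies within $O(m^{-1/2})$ of its mean for every number $k$ of components. We ask whether the error on new data is equally reproducible. Its worst-case mean absolute deviation turns out to be $(k/m)\ln(m/k)+m^{-1/2}$, up to a constant in the first term and a power of $\ln m$ in the second. The answer is therefore yes, up to logarithms, until $k$ reaches $\sqrt m$, and no beyond that point. No eigengap is assumed. The upper bound rests on a distribution-free estimate of how many Gram eigenvalues can lie in a short interval.**

## I. Introduction

Let $\psi$ map a probability space $(\mathcal X,p)$ into the ball of radius $R$ of a separable real Hilbert space, and let $\kappa(\mathbf x,\mathbf z)=\langle\psi(\mathbf x),\psi(\mathbf z)\rangle$. An i.i.d. sample $S=(\mathbf x_1,\dots,\mathbf x_m)$ has a Gram matrix with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_m$. Kernel PCA projects onto the span $\hat V_k$ of the $k$ leading eigenvectors of $\sum_i\psi(\mathbf x_i)\psi(\mathbf x_i)'$. Its training error is $\frac1m\sum_{i>k}\hat\lambda_i$, and its generalisation error is

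$$\mathcal E_k(S)=\mathbb E_{\mathbf x}\big\|P^\perp_{\hat V_k}\psi(\mathbf x)\big\|^2 .$$

Shawe-Taylor, Williams, Cristianini and Kandola [1] bounded the difference between these errors by a term of order $\sqrt{k/m}$. They also proved that the training error is concentrated at scale $m^{-1/2}$, with no dependence on $k$. Their experiments show narrow error bars for both errors, but their concentration theorem covers only the training error. Is the generalisation error also concentrated at a scale independent of $k$?

Later work has mainly studied the excess of $\mathcal E_k$ over the optimal error or the training error. Blanchard *et al.* [2], Reiß and Wahl [3], Milbradt and Wahl [4] and Haddouche *et al.* [5] obtain faster rates for favourable distributions. Bounds on the excess cannot improve on $\sqrt{k/m}$ in general, since the excess can be that large. El Hanchi *et al.* [6] find its limit law under an eigengap, and Dinh *et al.* [7] expand it for a separated leading block of bounded dimension. For the kernel $\mathbf 1\{\mathbf x=\mathbf z\}$, the error of projecting onto the whole sample is the missing mass, which is concentrated at scale $m^{-1/2}$ [8]. We know of no comparable result for general $\kappa$ and $k$.

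We now state our three results. Constants denoted by $c$ or $k_0$ are positive and universal. Ties between eigenvalues may be broken by any measurable rule, possibly randomised.

**Theorem 1:** For every kernel and distribution as above, $m\ge2$ and $1\le k\le m$,

$$\mathbb E\,\big|\mathcal E_k-\mathbb E\,\mathcal E_k\big|\le cR^2\left(\frac km\ln\frac{em}{k}+\frac{\ln^7m}{\sqrt m}\right).$$

Up to logarithms, the dependence on $k$ is the square of the known rate, and it disappears for $k\le\sqrt m$. The second theorem shows that both terms are needed.

**Theorem 2:** Let $k\ge k_0$ and $m\ge k_0k$.

(i) For the Gaussian kernel $\exp(-\|\mathbf x-\mathbf z\|^2)$ there are a finitely supported distribution on a Euclidean space and a number $a$ such that

$$P\{\mathcal E_k\le a\}\ge\frac13,\qquad P\Big\{\mathcal E_k\ge a+c\,\frac km\ln\frac mk\Big\}\ge\frac13 .$$

Moreover, with probability at least $1/3$ the sample contains a point whose removal lowers $\mathcal E_k$ by at least $c\frac km\ln\frac mk$. These statements hold for every tie-breaking rule.

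(ii) For the kernel $\mathbf 1\{\mathbf x=\mathbf z\}$, with ties between counts broken at random, there is a distribution with $\mathbb E|\mathcal E_k-\mathbb E\,\mathcal E_k|\ge c/\sqrt m$.

The worst-case fluctuation thus has exact order $R^2\frac km\ln\frac mk$ for $\sqrt m\ln^6m\le k\le m/k_0$. When $k$ is a small fixed fraction of $m$, it does not tend to zero.

The third result concerns the Gram matrix alone. A localised form of it drives the proof of Theorem 1.

**Theorem 3:** If $R=1$, then for all $m\ge2$, $t\ge1$ and $h\ge1$,

$$\mathbb E\,\#\{i: t\le\hat\lambda_i\le t+h\}\le c\,\ln^6m\,\Big(1+\frac{mh}{t^{3/2}}\Big).$$

For the kernel $\mathbf 1\{\mathbf x=\mathbf z\}$ on $m/t$ equally likely points, the eigenvalues are binomial counts and the order $mh/t^{3/2}$ is attained for $h\le\sqrt t$. In mathematical physics such bounds are called Wegner estimates [9], [10]. Their usual proofs use matrix entries or coupling constants with a density, which an arbitrary sample does not provide.

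We proceed instead by writing the effect of one point on the eigenvalue count as the difference between the test and training losses of a classifier built from the resolvent. This uses the link between stability and generalisation [11] to deduce stability from generalisation. The difference is then controlled by a margin bound in the style of [12]. The example behind Theorem 2(i) is inspired by Krein's observation that a rank-one perturbation can change a spectral projection by an operator that is not trace class (see [13]).

Section II collects the tools. Sections III and IV study the influence of one point and prove Theorem 3. Section V proves Theorem 1, and Section VI gives the examples.

## II. Background and Techniques

We rescale so that $R=1$, assume without loss that $m$ is large, and put $L=\ln m$. The symbol $\lesssim$ hides a universal constant, a prime denotes transposition, and $\|\cdot\|_1$ is the trace norm. Write

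$$\psi_i=\psi(\mathbf x_i),\quad \mathcal C=\mathbb E\,\psi\psi',\quad M=\sum_{i\le m}\psi_i\psi_i',\quad y=\psi_m,\quad A=M-yy' .$$

The non-zero eigenvalues of $M$ are those of the Gram matrix. Let $N(u)=\#\{i:\hat\lambda_i>u\}$. By interlacing, in passing from $A$ to $M$ the ordered eigenvalues increase by amounts summing to at most 1, and the number above any level increases by at most 1.

Define the measure $\nu$ by $\int\phi\,d\nu=y'\phi(M)y$. Exchangeability gives

$$\mathbb E\int\phi\,d\nu=\frac1m\,\mathbb E\sum_i\hat\lambda_i\,\phi(\hat\lambda_i).\tag{1}$$

We quote two results. The first is Tropp's consequence of Lieb's concavity theorem [14].

**Theorem A:** For a fixed symmetric matrix $H$ and independent bounded random symmetric matrices $X_i$,

$$\mathbb E\operatorname{tr}\exp\Big(H+\sum_iX_i\Big)\le\operatorname{tr}\exp\Big(H+\sum_i\ln\mathbb Ee^{X_i}\Big).$$

The second is symmetrisation followed by Maurer's vector contraction inequality [15]. Here $\sigma_i,\tilde\sigma_i$ are independent Rademacher variables.

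**Theorem B:** Let $(w_B)$ be a separable, uniformly bounded family of complex functions on $\mathcal X$, and let $a(B)$ be a bounded penalty. Put $\varphi_B(\mathbf x)=\varphi(\mathbf x,w_B(\mathbf x))$, where $\varphi$ is real, bounded and 1-Lipschitz in its second argument. For $r$ i.i.d. points,

$$\mathbb E\sup_B\Big[\mathbb E_{\mathbf x}\varphi_B-\frac1r\sum_i\varphi_B(\mathbf x_i)-a(B)\Big]\le\mathbb E\sup_B\Big[\frac{2\sqrt2}r\sum_i\big(\sigma_i\operatorname{Re}w_B(\mathbf x_i)+\tilde\sigma_i\operatorname{Im}w_B(\mathbf x_i)\big)-a(B)\Big].$$

The penalty needs no new argument. The proof in [15] replaces one summand at a time, using $|w|\le\sqrt2\,\mathbb E|\sigma\operatorname{Re}w+\tilde\sigma\operatorname{Im}w|$, and allows the remaining terms to be any function of $B$.

The next lemma is a matrix Bernstein inequality. The device that removes the dimension is Minsker's [16].

**Lemma 4:** Let $n\le m$, and let $W$ be either $\sum_{i\le n}(\psi_i\psi_i'-\mathcal C)$ or $\sum_{i\le n}\sigma_i\psi_i\psi_i'$. For $0<b\le1/2$ and $\ell\ge2$ there is a random variable $\Xi\ge0$ with $\mathbb E\,\Xi\le2me^{-\ell}$ such that, simultaneously for all finite-rank $0\preceq Q\preceq I$,

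$$|\operatorname{tr}WQ|\le b\operatorname{tr}(n\mathcal CQ)+\frac\ell b\operatorname{tr}Q+\Xi.\tag{2}$$

In the first case, with $B=\sum_{i\le n}\psi_i\psi_i'$, we also have

$$|\operatorname{tr}WQ|\le2b\operatorname{tr}(BQ)+\frac{2\ell}b\operatorname{tr}Q+2\Xi.\tag{3}$$

*Proof:* Suppose first that the dimension is finite. Each summand $X$ has $\mathbb EX=0$, $\|X\|\le1$ and $\mathbb EX^2\preceq\mathcal C$, so $\ln\mathbb Ee^{\pm bX}\preceq b^2\mathcal C$. For $Z_\pm=\pm bW-b^2n\mathcal C$, Theorem A gives

$$\mathbb E\operatorname{tr}(e^{Z_\pm}-I-Z_\pm)\le b^2n .$$

This extends to infinite dimension by compression and Fatou's lemma. Since $(x-\ell)_+\le e^{-\ell}(e^x-1-x)$, the variable $\Xi=b^{-1}\sum_\pm\operatorname{tr}(Z_\pm-\ell)_+$ satisfies the stated bound. Now (2) follows from $\operatorname{tr}ZQ\le\ell\operatorname{tr}Q+\operatorname{tr}(Z-\ell)_+$. Substituting $n\mathcal C=B-W$ gives (3). □

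Take $\ell=12L$ and $Q$ of rank one, and apply Markov's inequality to $\Xi$. Each of the following then holds with probability at least $1-m^{-10}$, the last two referring to the first case of the lemma:

$$\pm W\preceq bn\mathcal C+\frac{13L}b,\qquad \pm W\preceq2bB+\frac{26L}b,\qquad n\mathcal C\preceq2B+52L.\tag{4}$$

Whenever we use (4), the quantity being estimated is deterministically $O(m^3)$. The exceptional event therefore contributes $O(m^{-7})$, which we absorb without further comment.

For $1\le r\le m$, let $\mathbb E_{(r)}$ denote expectation conditional on $\mathbf x_1,\dots,\mathbf x_{m-r}$ and $\mathbf x_m$.

**Lemma 5:** If $\Phi$ is a bounded symmetric function of the sample and $\Phi^-$ is a bounded function of its first $m-1$ points, then

$$\operatorname{Var}\Phi\le\sum_{r=1}^m\mathbb E\big(\mathbb E_{(r)}[\Phi-\Phi^-]\big)^2 .$$

*Proof:* Reveal the points in order. By symmetry, the martingale increment at step $m-r+1$ has second moment equal to the expected variance of $\mathbb E_{(r)}\Phi$ as a function of $\mathbf x_m$. That variance is at most the second moment about $\mathbb E_{(r)}\Phi^-$, which does not depend on $\mathbf x_m$. □

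In particular $\sum_{i\le k}\hat\lambda_i$, $N(u)$ and $\sum_{i>k}(\hat\lambda_i-u)_+$ each have variance at most $m$.

## III. Averaging over Samples and the Influence of One Point

In this section and the next we fix numbers $d$ and $t$ such that

$$1\le d\le m,\qquad \ell=2+\ln(m/d),\qquad36^2\ell\le t\le m,\qquad\mathbb EN(t)\le d,\tag{5}$$

and put $\beta=\sqrt{\ell/t}\le1/36$. In Lemma 4 with $b=\beta$ we then have $\ell/b=\beta t$ and $\mathbb E\,\Xi\le d$.

We first show that a training point can put much weight on a narrow band of eigenvalues only if the corresponding projection overfits that point.

**Proposition 6:** For $0<h\le1$ there is a random variable $s_h\ge0$ with

$$\nu\big((t-h,t+h]\big)\le2h+s_h,\qquad\mathbb Es_h\lesssim\frac{t(1+\beta d)}m+\beta h .$$

*Proof:* Let $u=t-h$. Let $P$ and $\tilde P$ be the spectral projections of $A$ and $M$ for $(u,\infty)$, and set $s_h=\|\tilde Py\|^2-\|Py\|^2$. For every finite-rank projection $Q$, the variational properties of $P$ and $\tilde P$ give

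$$\operatorname{tr}(A-u)Q\le\operatorname{tr}(A-u)P\le\operatorname{tr}(M-u)\tilde P-\|Py\|^2=\operatorname{tr}(A-u)\tilde P+s_h .$$

Taking $Q=\tilde P$ shows that $s_h\ge0$. If $y$ has a non-zero component in the eigenspace of $M$ for $(t-h,t+h]$, let $v$ be its normalisation. Taking $Q=\tilde P-vv'$ gives

$$\langle v,y\rangle^2\le v'(M-u)v+s_h\le2h+s_h ,$$

which is the first assertion.

Interlacing gives $\operatorname{tr}M\tilde P\le\operatorname{tr}AP+1+u$. Since $y$ is independent of $P$, (1) yields

$$m\,\mathbb Es_h\le2t+\mathbb E\operatorname{tr}WP,\qquad W=A-(m-1)\mathcal C .$$

Let $P_*$ be the spectral projection of $(m-1)\mathcal C$ for $(4t,\infty)$. It is deterministic, so $\mathbb E\operatorname{tr}WP_*=0$.

On $\operatorname{ran}P_*\cap\ker P$ the quadratic form of $-W$ is at least $3t$. By (3), the dimension $q$ of this subspace satisfies $3tq\le4\beta tq+2\Xi$. Hence $\operatorname{rank}P_*\le N(u)+2\Xi/t$.

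Let $\Pi$ project onto $\operatorname{ran}P+\operatorname{ran}P_*$. The projection $\Pi-P_*$ is orthogonal to $P_*$ and has rank at most $N(u)$. The projection $\Pi-P$ is orthogonal to $P$ and has rank at most $\operatorname{rank}P_*$. Applying (2) to the first and (3) to the second gives

$$\operatorname{tr}W(P-P_*)\le5\beta tN(u)+4\beta t\operatorname{rank}P_*+3\Xi\le9\beta tN(u)+7\Xi .$$

Therefore

$$m\,\mathbb Es_h\le2t+9\beta t\,\mathbb EN(u)+7d.\tag{6}$$

On the other hand, (1) and the first assertion give $\frac t2(\mathbb EN(u)-d)\le2mh+m\,\mathbb Es_h$. As $9\beta\le1/4$, combining this with (6) shows that $\mathbb EN(u)\lesssim d+mh/t$. Substituting back into (6) completes the proof. □

## IV. Anti-concentration of Eigenvalues

For $0<\alpha<\pi$ put $z=z_\alpha=te^{i\alpha}$ and $\eta=t\sin\alpha$, and define

$$G=(A-z)^{-1},\quad\tilde G=(M-z)^{-1},\quad g=y'Gy,\quad\tilde g=y'\tilde Gy,\quad\xi=\xi_\alpha=\arg(1+g)\in[0,\pi).$$

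The number $\xi/\pi$ is Krein's spectral shift function smoothed at scale $\eta$. It measures the change in the eigenvalue count caused by adding $y$. The resolvent identity and $\operatorname{Im}g=\eta\|Gy\|^2$ give

$$\tilde G-G=-Gyy'\tilde G=-\frac{(Gy)(Gy)'}{1+g},\qquad1-\tilde g=\frac1{1+g},\qquad\|\tilde G-G\|_1=\frac{\sin\xi}\eta .\tag{7}$$

We measure the crowding of eigenvalues near $t$ by

$$T(\alpha)=\frac1{\sqrt t}+\mathbb E\int\frac{d\nu(\lambda)}{|\lambda-z_\alpha|}=\frac1{\sqrt t}+\frac1m\,\mathbb E\sum_i\frac{\hat\lambda_i}{|\hat\lambda_i-z_\alpha|},$$

which is non-increasing in $\alpha$. We shall bound $\xi$ in terms of $T$, and then $T$ in terms of $\xi$. In the next lemma $\gamma$ plays the part of a margin.

**Lemma 7:** For every $\gamma>0$, we have $\xi\le\gamma+\arg(g+i\gamma)-\arg(\tilde g+i\gamma)$.

*Proof:* We may assume $y\ne0$. Then $\zeta=-1/g$ lies in the upper half-plane, $-1/\tilde g=\zeta-1$, and $\xi=\arg(\zeta-1)-\arg\zeta$. Also

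$$\arg(g+i\gamma)=\frac\pi2+\arg(\zeta+i/\gamma)-\arg\zeta ,$$

and similarly for $\tilde g$. The difference of the two arguments in the lemma is therefore $\xi$ minus the angle that $[0,1]$ subtends at $\zeta+i/\gamma$. This point has height at least $1/\gamma$, so the angle is at most $\gamma$. □

**Proposition 8:** For $\sqrt t/m\le\alpha\le\pi/2$ and $1\le r\le m$,

$$\mathbb E\big(\mathbb E_{(r)}\xi_\alpha\big)^2\lesssim L^2\,\frac mr\,\frac{T(\alpha)}{\sqrt t}.$$

*Proof:* Given $\mathbf x_1,\dots,\mathbf x_{m-r}$, define the function $\gamma$ on $\mathcal X$ by $\gamma(\mathbf x_m)=\frac12\mathbb E_{(r)}\xi$. For a finite-rank $B\succeq0$ with $\operatorname{tr}B\le m$, put

$$\varphi_B(\mathbf x)=\gamma(\mathbf x)\arg\big(\psi(\mathbf x)'(B-z)^{-1}\psi(\mathbf x)+i\gamma(\mathbf x)\big),$$

with value 0 if $\gamma(\mathbf x)=0$. The map $w\mapsto\gamma\arg(w+i\gamma)$ is 1-Lipschitz on the closed upper half-plane, and extends by reflection to a 1-Lipschitz map on $\mathbb C$.

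Multiply Lemma 7 by $\gamma(\mathbf x_m)$ and use $\mathbb E\gamma\xi=2\,\mathbb E\gamma^2$. The point $\mathbf x_m$ is independent of $A$, and the last $r$ points are exchangeable given the others. So, with $\mathbf x$ a fresh point,

$$\mathbb E\gamma^2\le\mathbb E\big[\varphi_A(\mathbf x)-\varphi_M(\mathbf x)\big]+\mathbb E\Big[\varphi_M(\mathbf x)-\frac1r\sum_{i>m-r}\varphi_M(\mathbf x_i)\Big].\tag{8}$$

*The first term.* Let $v=Gy$. By (7), the average over $\mathbf x$ is at most $v^*\mathcal Cv/|1+g|$. Since $Av=y+zv$, we have $v^*Av\le|g|+t\|v\|^2$. The last inequality in (4) therefore bounds the first term by a constant times

$$\frac1m\,\mathbb E\Big[|\tilde g|+\frac{Lt\,\xi}\eta\Big]\lesssim\frac{T(\alpha)}m+\frac L{\sqrt t}\,(\mathbb E\gamma^2)^{1/2}.$$

Here we used $\mathbb E\xi=2\,\mathbb E\gamma$ and $\alpha\ge\sqrt t/m$.

*The second term.* Write $(B-z)^{-1}=-z^{-1}I+H_B$, where $H_B=z^{-1}B(B-z)^{-1}$. Apply Theorem B to the last $r$ points, conditionally on the others, with $w_B=\psi'H_B\psi$ and

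$$a(B)=\frac6r\operatorname{tr}\Big[\Big(\frac{r\,\mathcal C}{\sqrt t}+13L\sqrt t\Big)|H_B|\Big].$$

Suppose both Rademacher sums satisfy the first inequality in (4) with $b=t^{-1/2}$. Expanding in an eigenbasis of $B$ shows that the supremum on the right of Theorem B is then at most zero, because $4\sqrt2\le6$. Otherwise that supremum is $O(1/\eta)=O(m)$. So the second term is at most $\mathbb Ea(M)+O(m^{-9})$.

We have $\mathbb E\operatorname{tr}|H_M|\le mT(\alpha)/t$. The inequality $\lambda\le|\lambda-z|+t$ gives $\operatorname{tr}M|H_M|\le m/t+t\operatorname{tr}|H_M|$. By (4) it follows that $\mathbb E\operatorname{tr}\mathcal C|H_M|\lesssim LT(\alpha)$, and hence

$$\mathbb Ea(M)\lesssim L\,\frac mr\,\frac{T(\alpha)}{\sqrt t}.$$

Insert both estimates in (8) and solve the quadratic inequality. This gives $\mathbb E\gamma^2\lesssim L\frac mrT(\alpha)/\sqrt t+L^2/t$, and the result follows because $T(\alpha)\ge t^{-1/2}$. □

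**Proposition 9:** For $\sqrt t/m\le\alpha\le1$,

$$T(\alpha)\lesssim\frac{\beta d}{m\alpha}+\frac{L^6}{\sqrt t}.$$

*Proof:* Consider the quantities in (7) at an angle $\omega\in[\alpha,\pi/2]$. For $\lambda\ge0$ we have $|\lambda-z_\omega|\ge\max(|\lambda-t|,\eta)$. Consequently

$$\frac1{|\lambda-z_\omega|}\le2+\sum_h\frac2h\,\mathbf 1\{|\lambda-t|<h\},$$

where $h$ runs over the $O(L)$ numbers $2^j\eta\le1$ with $j\ge0$. By Proposition 6, $|1-\tilde g|\lesssim L+\sum_hs_h/h$.

Now $\operatorname{Im}\tilde g=|1-\tilde g|\sin\xi_\omega$ and $\sin\xi_\omega\le\min(1,\xi_\omega)$. Proposition 6 and the case $r=m$ of Proposition 8 give

$$\mathbb E\operatorname{Im}\tilde g\lesssim L\,\mathbb E\xi_\omega+\frac{1+\beta d}{m\omega}+\beta L\lesssim L^2\Big(\frac{T(\alpha)}{\sqrt t}\Big)^{1/2}+\frac{\beta d}{m\omega}.\tag{9}$$

The last step uses $T(\omega)\le T(\alpha)$, $1/(m\omega)\le t^{-1/2}\le T(\alpha)$ and $\ell\lesssim L$.

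Next, if $\varrho=|\lambda-z_\alpha|\le t/2$, then $|\lambda-z_\omega|\le2\varrho$ for $\alpha\le\omega\le\alpha+\varrho/t$. So for every $\lambda\ge0$,

$$\frac1{|\lambda-z_\alpha|}\le\frac2t+4\int_\alpha^{\pi/2}\frac{t\,d\omega}{|\lambda-z_\omega|^2}.$$

The integral of $t/|\lambda-z_\omega|^2$ against $\nu$ is $\operatorname{Im}\tilde g/\sin\omega$. Thus (9) yields

$$T(\alpha)\lesssim L^3\Big(\frac{T(\alpha)}{\sqrt t}\Big)^{1/2}+\frac{\beta d}{m\alpha}.$$

Since $T(\alpha)$ is finite, the claim follows. □

*Proof of Theorem 3.* The count never exceeds $m/t$, so we may assume that $h\le\sqrt t$ and $36^2(2+L)\le t\le m$. Then (5) holds with $d=m/t$. Take $\alpha=\max(h/t,\sqrt t/m)$. Every $\lambda\in[t,t+h]$ satisfies $\lambda/|\lambda-z_\alpha|\ge1/(2\alpha)$. The expected count is therefore at most $2\alpha mT(\alpha)$, and Proposition 9 gives the result. ■

## V. Concentration of the Generalisation Error

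We compare the projection $P_k$ onto $\hat V_k$ with a smooth cut-off at a deterministic level. Proposition 8 controls the variance of the smoothed quantity, and Proposition 9 controls the cost of smoothing.

*Proof of Theorem 1.* Let $d=\min(m,k+2\sqrt m)$ and $\ell=2+\ln(m/d)$. Let $t$ be the larger of $36^2\ell$ and a median of $\hat\lambda_k$. Put $U=\sum_{i>k}(\hat\lambda_i-t)_+$.

With probability at least $1/2$ we have $N(t)\le k$ and $U=0$. Both variables have variance at most $m$, so $\mathbb EN(t)\le d$ and $\mathbb EU\le2\sqrt m$. In particular (5) holds.

It suffices to show that $m\mathcal E_k$ has mean absolute deviation $\lesssim\mathcal R$, where

$$\mathcal R=\ell d+L^7\sqrt m .$$

*The cut-off.* Let $\theta=m^{-1/2}$, so that $\theta\ge\sqrt t/m$, and define

$$f(\lambda)=\frac{\arg(1-\lambda/z_\theta)}{\pi-\theta}=\frac1{\pi-\theta}\int_\theta^\pi\operatorname{Re}\Big(1+\frac{z_\alpha}{\lambda-z_\alpha}\Big)d\alpha .$$

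The second equality follows by differentiating $\arg(1-\lambda/z_\alpha)$ in $\alpha$. The function $f$ increases from $f(0)=0$ to 1, with $f(t)=1/2$, and

$$\min(f,1-f)\le\sin\arg(1-\lambda/z_\theta)\le\frac{\theta\lambda}{|\lambda-z_\theta|}.\tag{10}$$

Let $\Delta=\theta\sum_i\hat\lambda_i/|\hat\lambda_i-z_\theta|$. By Proposition 9,

$$m\sqrt t\,T(\theta)\lesssim\sqrt\ell\,d\sqrt m+L^6m,\qquad\text{and so}\qquad\beta t\,\mathbb E\Delta\lesssim\mathcal R.\tag{11}$$

With $W=M-m\mathcal C$ we have

$$m(\operatorname{tr}\mathcal C-\mathcal E_k)=\sum_{i\le k}\hat\lambda_i-\operatorname{tr}Wf(M)-\operatorname{tr}W\big(P_k-f(M)\big).\tag{12}$$

The first term on the right has variance at most $m$.

*The smoothed term.* Put $D=f(M)-f(A)$ and $J=\int_\theta^\pi t\,\|\tilde G-G\|_1\,d\alpha$. The integral formula for $f$ gives $\|D\|_1\le J$. Since $A(\tilde G-G)=-yy'\tilde G+z(\tilde G-G)$, it also gives

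$$AD=yy'\big(I-f(M)\big)+\frac1{\pi-\theta}\int_\theta^\pi\operatorname{Re}\big[z_\alpha^2(\tilde G-G)\big]d\alpha ,$$

so that $\|AD\|_1\le1+tJ$.

For $\alpha\ge\pi/2$ both resolvents have norm at most $1/t$. By (7), therefore,

$$J\le\frac2t+\int_\theta^{\pi/2}\frac{\xi_\alpha}{\sin\alpha}\,d\alpha .$$

Let $\Gamma^2=\sum_r\mathbb E(\mathbb E_{(r)}J)^2$. Minkowski's inequality, Proposition 8 and (11) give

$$L\sqrt t\,\Gamma\lesssim L^{7/2}\big(m\sqrt t\,T(\theta)\big)^{1/2}\lesssim\big(\ell d\cdot L^7\sqrt m\big)^{1/2}+L^{13/2}\sqrt m\lesssim\mathcal R.\tag{13}$$

Let $W^-=A-(m-1)\mathcal C$. Then

$$\operatorname{tr}Wf(M)-\operatorname{tr}W^-f(A)=\operatorname{tr}(yy'-\mathcal C)f(M)+\operatorname{tr}W^-D ,$$

and the first summand lies in $[-1,1]$. Outside the exceptional event of (4), we have $\pm W^-\preceq B$ with $B=2t^{-1/2}(A+13Lt)$. In that case

$$|\operatorname{tr}W^-D|\le\|B^{1/2}DB^{1/2}\|_1\le\|BD\|_1\lesssim1+L\sqrt t\,J .$$

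The middle inequality holds because its left side is the sum of the moduli of the eigenvalues of $BD$. Lemma 5 and (13) now show that $\operatorname{tr}Wf(M)$ has standard deviation $\lesssim\mathcal R$. Lemma 5 also shows that $\operatorname{tr}f(M)$ has standard deviation at most $\Gamma$.

*The remainder.* Apply (3) with $b=\beta$ to the positive and negative parts of $P_k-f(M)$. Comparing both $\mathbf 1\{i\le k\}$ and $f(\hat\lambda_i)$ with $\mathbf 1\{\hat\lambda_i>t\}$, and using (10) with $\lambda+t\le|\lambda-z_\theta|+2t$, we obtain

$$\begin{aligned}\big|\operatorname{tr}W(P_k-f(M))\big|&\le2\beta\sum_i(\hat\lambda_i+t)\,\big|\mathbf 1\{i\le k\}-f(\hat\lambda_i)\big|+4\Xi\\&\le2\beta\big(2t|N(t)-k|+U+2t\Delta+\sqrt m\big)+4\Xi .\end{aligned}$$

Every term except the one containing $|N(t)-k|$ is already known to have expectation $\lesssim\mathcal R$.

If $t=36^2\ell$, then $\beta t\,\mathbb E|N(t)-k|\le72\ell d$, as required. Otherwise $t$ is a median of $\hat\lambda_k$. By (10), both $N(t)$ and $\#\{i:\hat\lambda_i\ge t\}$ are within

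$$V=\Delta+|\operatorname{tr}f(M)-\mathbb E\operatorname{tr}f(M)|$$

of $\mathbb E\operatorname{tr}f(M)$. The first count is at most $k$ with probability at least $1/2$, and the second is at least $k$ with probability at least $1/2$. Hence $|\mathbb E\operatorname{tr}f(M)-k|\le2\,\mathbb EV$. By (11) and (13),

$$\beta t\,\mathbb E|N(t)-k|\le3\beta t(\mathbb E\Delta+\Gamma)\lesssim\mathcal R .$$

All three terms in (12) thus have mean absolute deviation $\lesssim\mathcal R$. ■

## VI. Examples

The first example rests on a diagonal matrix whose eigenvalue signs all move one place when a single row and column are added.

**Lemma 10:** Let $1\le j_1<\dots<j_n$ be integers with signs $a_{j_i}\in\{\pm1\}$. Let $H$ be indexed by $0,j_1,\dots,j_n$, with

$$H_{00}=1,\qquad H_{0j}=H_{j0}=\delta^j,\qquad H_{jj}=a_j\delta^{3j},$$

and all other entries zero. For small $\delta>0$ its eigenvalues are distinct, and as $\delta\to0$ its eigenvectors tend to the coordinate vectors. The eigenvalue belonging to $0$ is positive, that belonging to $j_1$ is negative, and that belonging to $j_i$ has sign $a_{j_{i-1}}$ for $i\ge2$.

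*Proof:* A non-zero term of a $q\times q$ minor, $q\ge2$, contains at least $q-2$ entries $H_{jj}$ with $j\ne0$. If it contains exactly $q-2$, its other factors are $H_{0j}H_{l0}$, with $j$ and $l$ outside those indices. So among all terms of all such minors, the smallest power of $\delta$ occurs exactly once, in the leading principal minor $D_q$:

$$D_q\sim-a_{j_1}\cdots a_{j_{q-2}}\,\delta^{3(j_1+\dots+j_{q-2})+2j_{q-1}} .$$

Similarly $D_1=1$ dominates the other entries of $H$. Thus $D_q^{-1}\wedge^qH$ tends to the projection onto the wedge of the first $q$ coordinate vectors.

It follows that the $q$ eigenvalues of largest modulus are separated from the rest, their product is asymptotic to $D_q$, and their eigenspace tends to the span of those vectors. The signs are those of the ratios of successive $D_q$. □

*Proof of Theorem 2.* Throughout, $o(\cdot)$ refers to $\min(k,m/k)\to\infty$.

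*(i) The distribution.* Let $\tau=\lfloor\frac12\ln(m/k)\rfloor$. A *cloud* consists of $m^3$ equally likely points. A *heavy* cloud has total probability $\tau/(2m)$ and sign $+1$. A *light* cloud has total probability $\tau/(4m)$ and sign $-1$. Call a cloud *critical* if it receives exactly $\tau$ sample points, and *full* if it receives more.

Let $b_+$ and $b_-$ be the probabilities that Poisson variables with means $\tau/2$ and $\tau/4$ equal $\tau$. Both tend to zero, and $\tau!\le\tau^\tau$ gives $b_\pm\ge(k/m)^{0.85}$. In each case the probability of exceeding $\tau$ is at most $b_\pm$.

A heavy *group* consists of $\lceil1/b_+\rceil$ heavy clouds, and a light group of $\lceil1/b_-\rceil$ light clouds. For one group of each kind with Poisson counts, let $\rho$ be the expected number of clouds that are either full, or heavy and critical. Then $1\le\rho\le6$.

Form a *chain* of $n=\lfloor k/\rho\rfloor$ pairs, each a light group followed by a heavy group, and number its clouds $1,2,\dots$ in order. Add one further heavy group, the *switch*. All the clouds together have probability $O((k/m)^{0.15}\tau)=o(1)$. Place the remaining probability on one point $\mathbf x_*$.

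*The kernel.* Define a matrix $H$ on the clouds by the formulae of Lemma 10, giving every switch cloud the entries of index 0 and putting zero between different switch clouds. Then replace the zero off-diagonal entries by a small $\delta_1>0$. Prescribe the following kernel values between distinct points:

- $\frac12+\epsilon H_{jj}/(\tau-1)$ within cloud $j$;
- $\epsilon H_{jl}/\tau$ between clouds $j$ and $l$;
- $\epsilon$ between $\mathbf x_*$ and every other point.

For small $\epsilon$ the Gaussian kernel realises these values. Displace each point from the centre of its cloud along its own orthogonal axis, by the length that gives the required value within the cloud. The centres and $\mathbf x_*$ must then have squared distances $\ln(1/\epsilon)+O(1)$. After rescaling this is a small perturbation of a regular simplex, and so is Euclidean.

*The selected subspace.* With probability $1-o(1)$, no cloud point is drawn twice and $\mathbf x_*$ is drawn more than $\tau$ times. At $\epsilon=0$ the Gram matrix is then block diagonal. A cloud of probability $p_j$ with $n_j\ge1$ sample points contributes one eigenvalue $(n_j+1)/2$, and its other eigenvalues equal $1/2$. The leading direction of this cloud reduces the generalisation error by

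$$v_j=\frac{p_jn_j}{2(n_j+1)}.$$

This ignores test points that coincide with sampled cloud points, which have total probability at most $m^{-2}$.

The eigenspace for $(\tau+1)/2$ is spanned by the normalised indicators of the critical clouds. The Gram matrix is affine in $\epsilon$, and the compression of its derivative to this eigenspace is the principal submatrix $H_\Sigma$ on the critical clouds. By first-order perturbation theory, $H_\Sigma$ determines how the eigenspace splits.

Say that the switch is *off* if it has no critical cloud and *on* if it has exactly one. There are finitely many samples of sizes $m$ and $m-1$. We may therefore choose $\delta$, then $\delta_1$, then $\epsilon$ so small that in both states the following description gives $\mathcal E_k$ to within $1/m$, provided the cut falls among the critical clouds. Kernel PCA selects $\mathbf x_*$, then the full clouds, then critical clouds in the order of their distinct eigenvalues in $H_\Sigma$.

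When the switch is off, the positive eigenvalues belong to the heavy critical clouds. When it is on, Lemma 10 shows that they belong to the switch cloud and to those critical chain clouds whose preceding critical chain cloud is heavy.

*Counting.* The total variation distance between $\mathrm{Bin}(m,q)$ and $\mathrm{Poisson}(mq)$ is at most $q$ [17]. Applying this to the total count in the clouds, we may treat their counts as independent Poisson variables at a cost $o(1)$. The switch is then on with probability $e^{-1}+o(1)$, and off with probability $e^{-1}+o(1)$.

Let $\mathcal Q$ be the set of chain clouds that are full, or heavy and critical. By Chebyshev's inequality, with probability $1-o(1)$:

- $|\mathcal Q|=k+o(k)$, and the switch has $o(k)$ full clouds;
- the chain has $n+o(k)$ critical clouds of each sign;
- at least $n/3$ pairs have a critical cloud in both groups, since $(1-e^{-1})^2>1/3$;
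- $\sum_{j\in\mathcal Q}v_j$ is within $o(k\tau/m)$ of a deterministic number.

So the cut does fall among the critical clouds, and $\hat\lambda_k>\hat\lambda_{k+1}$. In both states the selected critical clouds differ from the positive ones in $o(k)$ places. When the switch is off, it follows that $\mathcal E_k=a_0+o(k\tau/m)$ for a deterministic $a_0$.

Suppose the switch is on. Along the critical clouds of the chain there are $Y\ge n/3$ changes from light to heavy, and at most $Y+1$ from heavy to light. Each change of the first kind removes a heavy cloud from the positive set, and each of the second kind adds a light one. The values $v_j$ of heavy and light critical clouds differ by at least $\tau/(12m)$. Hence

$$\mathcal E_k\ge a_0+\frac{n\tau}{36m}-o\Big(\frac{k\tau}m\Big).$$

Since $n\ge k/6-1$ and $e^{-1}>1/3$, this proves the two probability bounds. Removing one point from the critical switch cloud turns the switch off and leaves the chain unchanged, which proves the remaining assertion.

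*(ii)* Let $t=m/(2k)$. Take $k$ pairs of points, each pair having a heavy point of probability $(t+\sqrt t)/m$ and a light point of probability $(t-\sqrt t)/m$. Kernel PCA selects the $k$ largest counts, and we break ties by adding independent uniform $[0,1)$ variables to them. Then $\mathcal E_k$ is a constant minus $2\sqrt t/m$ times the number of heavy points selected.

Centre the counts at $t$ and divide by $\sqrt t$. The four counts in any two pairs are asymptotically independent normal variables with means $\pm1$ and unit variance. The empirical law of the pairs therefore converges in probability, and the rescaled selection threshold tends to 0. So with probability $1-o(1)$, at least $ck$ pairs have exactly one member selected and both counts within $2\sqrt t$ of $t$.

Condition on the unordered pair of perturbed counts in every pair. This determines which values are selected. The assignments of values to the heavy and light points are conditionally independent across pairs. Their odds are $\big((t+\sqrt t)/(t-\sqrt t)\big)^{s}$, where $s$ is the difference of the counts, and these odds are bounded above and below for the $ck$ pairs just found.

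The number of heavy points selected is thus, conditionally, a sum of independent Bernoulli variables with variance $\gtrsim k$. By the central limit theorem its mean distance from any constant is $\gtrsim\sqrt k$. Multiplying by $2\sqrt t/m$ gives the claim. ■

## VII. Conclusions

For every bounded kernel, the generalisation error of kernel PCA is concentrated at the same scale as the eigenvalue sums, up to logarithms, as long as $k\le\sqrt m$. For larger $k$ its worst-case fluctuation is governed by $(k/m)\ln(m/k)$, and a single training point can cause all of it. The bound on eigenvalue crowding used in the proof needs no density, independence of coordinates or spectral decay.

We have not determined whether the term $m^{-1/2}$ needs any logarithmic factor, and the exponents in Theorems 1 and 3 have not been optimised. Theorem 1 bounds the mean absolute deviation and leaves exponential tails open. The example for the Gaussian kernel uses an input dimension that grows with $m$, so the fluctuation may be smaller in a fixed dimension.

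## References

[1] J. Shawe-Taylor, C. K. I. Williams, N. Cristianini, and J. Kandola, "On the eigenspectrum of the Gram matrix and the generalization error of kernel-PCA," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] G. Blanchard, O. Bousquet, and L. Zwald, "Statistical properties of kernel principal component analysis," *Machine Learning*, vol. 66, 2007.

[3] M. Reiß and M. Wahl, "Nonasymptotic upper bounds for the reconstruction error of PCA," *Ann. Statist.*, vol. 48, 2020.

[4] C. Milbradt and M. Wahl, "High-probability bounds for the reconstruction error of PCA," *Statist. Probab. Lett.*, vol. 161, 2020.

[5] M. Haddouche, B. Guedj, and J. Shawe-Taylor, "Upper and lower bounds on the performance of kernel PCA," arXiv:2012.10369.

[6] A. El Hanchi, M. A. Erdogdu, and C. J. Maddison, "A geometric analysis of PCA," arXiv:2510.20978.

[7] T. H. Dinh, C. T. Le, and M. T. Ho, "Spectral reduction of sample covariance matrices and applications to principal component analysis," arXiv:2612.16989.

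[8] D. McAllester and L. Ortiz, "Concentration inequalities for the missing mass and for histogram rule error," *J. Mach. Learn. Res.*, vol. 4, 2003.

[9] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B*, vol. 44, 1981.

[10] M. Aizenman, R. Peled, J. Schenker, M. Shamis, and S. Sodin, "Matrix regularizing effects of Gaussian perturbations," *Commun. Contemp. Math.*, vol. 19, 2017.

[11] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, 2002.

[12] V. Koltchinskii and D. Panchenko, "Empirical margin distributions and bounding the generalization error of combined classifiers," *Ann. Statist.*, vol. 30, 2002.

[13] V. Kostrykin and K. A. Makarov, "On Krein's example," *Proc. Amer. Math. Soc.*, vol. 136, 2008.

[14] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

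[15] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Algorithmic Learning Theory*, 2016.

[16] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statist. Probab. Lett.*, vol. 127, 2017.

[17] A. D. Barbour and P. Hall, "On the rate of Poisson convergence," *Math. Proc. Cambridge Philos. Soc.*, vol. 95, 1984.
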